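# Sharp Ambiguity Bounds for Recognizing Discontiguous Entities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how ambiguous a model for discontiguous, overlapping entities has to be. Muis and Lu (2016) proved that the relative ambiguity of a linear-chain CRF over their hypergraph model is at least $10/3$. We first determine this quantity exactly for every bound $k\ge2$ on the number of components. It is about $4.292$ for $k=3$ and grows linearly in $k$. We then show that the gap becomes infinite on the same graph if an encoding records how many entities use each edge. For $n$ words, the logarithm of the number of encodings rises from $\Theta(n)$ to $(5k^2-4k+1)\,n\log n+O(n)$, even if we count only unambiguous encodings that the decoder can output. Decoding takes time linear in the input and output. With no bound on the components, a graph with six edges per word has $2^{(3+o(1))n^2}$ such encodings, against at most $2^{n^2}$ for the quadratic-size W²NER grid. These orders of growth are optimal among additive models of the same size.

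## 1 Introduction

Named entity recognition (NER) is usually treated as the task of finding disjoint spans in a sentence. Clinical text does not fit this view, since one mention may consist of several separated pieces and several mentions may share words. Figure 1 gives an example.

> severe pain in legs and arms
>
> – ***severe pain in legs***
> – ***pain in legs***
> – ***pain in … arms***

**Figure 1:** Three overlapping entities, one of them discontiguous. In this reading only the pain in the legs is severe.

A compact model has to give the same encoding to many different combinations of such entities. In the hypergraph model of Muis and Lu (2016), for instance, the encoding of Figure 1 does not change if we add *severe pain in … arms*, or if we remove *pain in legs*.

Muis and Lu measured this effect by the *relative ambiguity* $\mathcal A_r$, which compares the logarithms of the numbers of encodings of two models. Their main theorem states that $\mathcal A_r(\mathrm{Li},\mathrm{Sh})>1$, where Li is a linear-chain model and Sh is their Shared hypergraph model. The proof gives $10/3$, or about $3.67$ if its constants are not rounded. The encodings of Li were not counted, so the true value remained unknown.

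A larger tag set or a richer linear-size hypergraph can change such a ratio only by a constant factor, since all these models have $2^{O(n)}$ encodings. We show that this limit can be passed without enlarging the graph. Our contributions are the following:

- We determine $\mathcal A_r(\mathrm{Li},\mathrm{Sh})$ exactly, for every bound $k\ge2$ on the number of components (Theorem 4.1).
- We prove that counting edge uses in the Shared graph gives a model over which Li, Sh, and all other linear-size tagging and subgraph encodings have *infinite* relative ambiguity. We find its number of encodings up to a factor $2^{O(n)}$ (Theorem 4.3).
- We show that the same idea improves on the later quadratic-size grid models (Theorem 4.4), and that the orders of growth obtained are optimal for additive scoring (Theorem 4.5).

## 2 Related Work

Tang et al. (2013) handled discontiguous mentions with a seven-tag extension of the BIO format. Lu and Roth (2015) introduced mention hypergraphs for overlapping spans. Muis and Lu (2016) extended them to discontiguous entities and counted their encodings with a transition matrix, a method we reuse. Later linear-size encodings include mention separators (Muis and Lu, 2017) and the tagging scheme of Corro (2024), which is unambiguous on the structures it supports. Cai (2026) gave exact counts and minimum tag sets for flat NER.

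Other models use quadratically many scores. Segmental hypergraphs (Wang and Lu, 2018) remove all ambiguity for contiguous entities. Grid models (Wang et al., 2021; Li et al., 2022) handle discontiguous entities by labeling word pairs. Two-stage, transition-based and generative systems (Wang and Lu, 2019; Dai et al., 2020; Yan et al., 2021) compute new scores as their output grows. They have no fixed size and fall outside our comparison.

The decision rule we analyze is not new. McDonald et al. (2005) treated segmentation as structured multilabel classification and returned the segments whose scores pass a threshold. Theirs is the closest earlier model. Jasinska and Karampatziakis (2016) represented labels as paths in a trellis, and Grivas et al. (2024) studied which label sets a low-rank classifier can output. Our contribution is the sharp count for entity graphs and the resulting separations.

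Our proofs also draw on threshold logic. That a threshold set is determined by its feature sums is due to Chow (1961), and Lemma 4.2 adapts the one-variable-at-a-time argument of Muroga (1965). The auxiliary Lemma S.1 is an estimate of the kind proved for full polynomials by Zuev (1989), Baldi and Vershynin (2019), and Anthony (2026). For contiguous entities ($k=1$), the regions of the hyperplane arrangement behind Theorem 4.3 are known to be counted by median Genocchi numbers (Hetyei, 2019; Lazar and Wachs, 2022).

## 3 Models

An *entity* is a nonempty subset of the words $\{1,\dots,n\}$, and its *components* are its maximal runs of consecutive words. An entity with $j$ components is described by its *boundaries* $0\le p_1<\dots<p_{2j}\le n$, where the $i$-th component consists of the words $p_{2i-1}+1,\dots,p_{2i}$. A *combination* is a set of entities.

As in the theorem of Muis and Lu, there is one entity type. Unless stated otherwise, entities have at most $k$ components for a fixed $k\ge2$; they used $k=3$. The number of entities is then $N=\sum_{j=1}^k\binom{n+1}{2j}=\Theta(n^{2k})$. Logarithms have base 2, and implied constants may depend on $k$ and on the window length $h$ introduced below.

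### 3.1 Linear-chain CRF Model

Given a combination, let $\mathrm{cov}(p)$ be the number of its entities containing word $p$, and let $\mathrm{link}(p)$ be the number containing both $p-1$ and $p$. The model Li tags word $p$ as follows:

- If $\mathrm{cov}(p)=0$, the tag is **O**.
- If $\mathrm{cov}(p)\ge2$, the word is a *head*. Its tag is **IH** if $\mathrm{link}(p)\ge2$, and **BH** otherwise.
- If $\mathrm{cov}(p)=1$ and the entity containing $p$ is contiguous, the tag is **I** if $\mathrm{link}(p)=1$, and **B** otherwise. If that entity is discontiguous, the tags are **ID** and **BD** instead.

This formalizes the verbal description in Muis and Lu (2016). It reproduces the counts $2,8,46$ that they report for $n=1,2,3$.

### 3.2 Hypergraph and Grid Models

In the Shared hypergraph, choosing a hyperedge at a **B**-node or **O**-node means choosing a nonempty subset of its possible children. We can therefore describe the model by an ordinary directed graph $G_k$.

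The graph has a source $\mathbf T$, a sink $\mathbf X$, and a node $(i,p)$ for each *level* $1\le i\le 2k-1$ and each word $p$. Odd levels hold the **B**-nodes and even levels the **O**-nodes. The following edges are present whenever their endpoints exist:

- $a_1(p):\mathbf T\to(1,p+1)$;
- $a_i(p):(i-1,p)\to(i,p+1)$, for $2\le i\le2k-1$;
- $b_j(p):(2j-1,p)\to\mathbf X$, for $1\le j\le k$;
- the *horizontal* edges $(i,p)\to(i,p+1)$.

Entities correspond bijectively to $\mathbf T$–$\mathbf X$ paths. The entity with boundaries $p_1,\dots,p_{2j}$ uses $a_1(p_1),\dots,a_{2j-1}(p_{2j-1})$ and $b_j(p_{2j})$, joined by horizontal edges. The model Sh encodes a combination by the union of its paths. The Split variant Sp does the same with a separate graph for each number of components.

The grid model Gr is the W²NER encoding of Li et al. (2022). For $p<q$ it records whether $p,q$ are successive words of some entity. For $p\le q$ it records whether they are the first and last words of some entity. This makes $n^2$ bits in total.

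A *labeling model of size $D$* is one whose encodings assign one of a bounded number of labels to each of $D$ sites, such as words, word pairs or hyperedges. It has $2^{O(D)}$ encodings. Li, Sh, Sp, mention separators and Corro's scheme are labeling models of size $O(n)$. Segmental hypergraphs and grid models are labeling models of size $O(n^2)$.

### 3.3 Our Models

Take any acyclic graph whose $\mathbf T$–$\mathbf X$ paths correspond bijectively to the entities. Let $\phi(e)$ be the indicator vector of the edges on the path of $e$. We encode a combination $Y$ by its vector of edge counts,
$$\mathbf c(Y)=\sum_{e\in Y}\phi(e).$$
Given edge weights $\mathbf w$ computed from the sentence, an entity has score $s(e)=\mathbf w\cdot\phi(e)$. A combination has score $\mathbf w\cdot\mathbf c(Y)=\sum_{e\in Y}s(e)$. We apply this construction to three graphs.

**Count (Ct).** This model uses $G_k$ itself. The support of $\mathbf c(Y)$ is the Sh encoding of $Y$, so Ct distinguishes every pair of combinations that Sh distinguishes.

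**Window ($\mathrm{Wi}_h$).** This model allows any number of components. Fix $h\ge2$ and write an entity as a bit string $x_1\cdots x_n$, with $x_p=0$ for $p\le0$. There is a node $(p,\sigma)$ for each word $p$ and each $\sigma\in\{0,1\}^{h-1}$, where $\sigma$ stands for $x_{p-h+2}\cdots x_p$.

The source points to every $(p,0\cdots01)$. For $p<n$, the node $(p,\sigma)$ points to the two nodes at word $p+1$ obtained by dropping the first bit of $\sigma$ and appending 0 or 1. A node points to $\mathbf X$ if its $\sigma$ ends in 1. The path of an entity runs from its first word to its last. There are $O(n)$ edges, at most six per word when $h=2$.

**Span.** This model has nodes $(i,p)$ for $1\le i\le2k$ and $0\le p\le n$. Its edges are $\mathbf T\to(1,p)$, then $(i,p)\to(i+1,q)$ for $p<q$, and $(i,p)\to\mathbf X$ for even $i$. An entity is the path through $(1,p_1),\dots,(2j,p_{2j})$. There are $O(n^2)$ edges.

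### 3.4 Interpreting Output Structures

The set $\{e:s(e)>0\}$ is a highest-scoring combination. To list it, we first compute for each node $v$ the largest weight $\beta(v)$ of a path from $v$ to $\mathbf X$. We then search depth-first from $\mathbf T$, keeping a partial path that ends at $v$ only if its weight plus $\beta(v)$ is positive.

Every partial path kept extends to an output entity. In Ct and $\mathrm{Wi}_h$, each node other than $\mathbf T$ has at most three children. Decoding therefore takes $O(n+\Lambda)$ arithmetic operations, where $\Lambda$ is the total length of the output paths. For Span it takes $O(n^2+n\Lambda)$.

We call $Y$ *predictable* if it is the unique highest-scoring combination for some $\mathbf w$. Equivalently, $s$ is positive on $Y$ and negative elsewhere. A predictable combination shares its encoding with no other combination, because equal encodings have equal scores.

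The combination in Figure 1 is predictable in Ct. Give weight 2 to starting at *pain*, weight 1 to ending at *legs*, and weight $-1$ to ending at *arms*. Give 0 to the other edges of its three paths and $-4$ to all remaining edges. The three entities score $1,3,1$, and every other entity has a negative score.

### 3.5 Training

For a gold combination $Y$ we can minimize the multilabel exponential loss (Schapire and Singer, 1999):
$$\mathcal L(\mathbf w)=\sum_{e\in Y}\exp(-s(e))+\sum_{e\notin Y}\exp(s(e)).$$
The forward–backward algorithm gives the sum of $\exp(s(e))$ over all entities, together with its gradient. Correcting the terms with $e\in Y$ gives $\mathcal L$ and its gradient exactly, in time linear in the size of the graph and the gold paths.

The loss is convex in $\mathbf w$. If it is below 1, every term is below 1 and the decoder returns exactly $Y$. If $Y$ is predictable, scaling up suitable weights sends the loss to 0.

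## 4 Model Ambiguity

Let $\mathcal M_M(n)$ be the number of *canonical encodings* of a model $M$, that is, the number of distinct encodings of combinations on $n$ words. Following Muis and Lu (2016), define
$$\mathcal A_r(M_1,M_2)=\lim_{n\to\infty}\frac{\log\sum_{i=1}^n\mathcal M_{M_2}(i)}{\log\sum_{i=1}^n\mathcal M_{M_1}(i)}.$$
Values above 1 indicate that $M_1$ is the more ambiguous model. Each sum lies between its largest term and $n$ times that term, so for the growth rates below it suffices to estimate $\log\mathcal M_M(n)$.

We begin with the exact value in their theorem. Let $\rho=5.2780\ldots$ be the largest real root of $x^3-6x^2+4x-1$. Let $\lambda_k$ be the largest eigenvalue of the transition matrix of $G_k$, which is defined in the supplementary material below.

**Theorem 4.1.** *For every $k\ge2$,*
$$\mathcal A_r(\mathrm{Li},\mathrm{Sh})=\frac{\log\lambda_k}{\log\rho},$$
*and this value lies between $1.61k-0.65$ and $1.84k-0.75$. For $k=3$ it exceeds $4.2$.*

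**Proof.** The supplementary material proves that $\mathcal M_{\mathrm{Li}}(n)=\Theta(\rho^n)$ and $\mathcal M_{\mathrm{Sh}}(n)=\Theta(\lambda_k^n)$, which gives the formula. It also proves that $5\cdot14.6^{k-1}\le\lambda_k\le6\cdot21^{k-1}$ and $\lambda_3\ge1085$. Taking logarithms and dividing by $\log\rho\approx2.4000$ gives the bounds. ∎

With the value $\lambda_3\approx1261.86$ computed by Muis and Lu, the formula gives $\mathcal A_r(\mathrm{Li},\mathrm{Sh})\approx4.292$. None of our proofs relies on that computation.

We now turn to the models of Section 3.3. For these we also consider the number $\mathcal P(n)$ of predictable combinations. By Section 3.4, $\mathcal P(n)\le\mathcal M(n)$. We prove upper bounds for $\mathcal M$ and lower bounds for $\mathcal P$, so our gains come from encodings that are unambiguous and that the decoder can output.

For a set $F$ of entities, let $R(F)$ be the number of sign patterns in $\{+,-\}^F$ that the scores take as $\mathbf w$ varies. We set $R(\emptyset)=1$.

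**Lemma 4.2.** *Let $F_0,\dots,F_m$ be sets of entities and let $v_1,\dots,v_m$ be edges. Suppose each $v_t$ is used by every entity of $F_t$ and by no entity of $F_0\cup\dots\cup F_{t-1}$. Then*
$$\mathcal P(n)\ge R(F_0)\prod_{t=1}^m(1+|F_t|).$$

**Proof.** Put $U=F_0\cup\dots\cup F_{t-1}$, and take weights that realize a given pattern on $U$. Distinct entities have distinct vectors $\phi(e)$, so a small perturbation keeps this pattern and makes the scores on $F_t$ pairwise distinct.

Now vary the weight of $v_t$ over $\mathbb R$. The scores on $U$ stay fixed, while those on $F_t$ shift together and cross zero one at a time. Hence $R(U\cup F_t)\ge R(U)(1+|F_t|)$.

Finally, take any pattern on $F_0\cup\dots\cup F_m$. Another small perturbation makes the scores of all entities nonzero, so the pattern extends to a predictable combination. ∎

Our main result is the following.

**Theorem 4.3.** *Let $\alpha_k=5k^2-4k+1$. Both $\log\mathcal M_{\mathrm{Ct}}(n)$ and $\log\mathcal P_{\mathrm{Ct}}(n)$ equal*
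$$\alpha_k\,n\log n+O(n).$$
*Integer weights of $O(\log n)$ bits suffice to predict $2^{(\alpha_k-o(1))n\log n}$ combinations. Consequently,*
$$\mathcal A_r(M,\mathrm{Ct})=\infty$$
*for every labeling model $M$ of size $O(n)$, including* Li, Sh *and* Sp.

**Proof.** The non-horizontal edges form $3k-1$ families, $a_1,\dots,a_{2k-1}$ and $b_1,\dots,b_k$. Give each family $u$ a degree $d(u)$ and a rank $\iota(u)$:
$$d(a_i)=2k-1,\quad\iota(a_i)=i,\qquad d(b_j)=2j-1,\quad\iota(b_j)=2j.$$
An entity with $d(u)+1$ boundaries uses $u(p)$ exactly when its $\iota(u)$-th boundary is $p$. No entity with more boundaries uses $u(p)$. Also,
$$\sum_ud(u)=(2k-1)^2+k^2=\alpha_k.$$

*Upper bound.* At each node $(i,p)$, as many paths leave as enter. By induction on $p$, the counts on horizontal edges are therefore determined by the counts on the other edges. The edge $u(p)$ fixes one boundary and leaves at most $d(u)$ free, so its count takes $O(n^{d(u)})$ values. Each family has at most $n$ edges. Hence $\log\mathcal M_{\mathrm{Ct}}(n)\le\alpha_kn\log n+O(n)$.

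*Lower bound.* Let $\delta(p)=\min(p,n-p)$. List the edges $u(p)$ with $1\le p\le n-1$ in nondecreasing order of $\delta(p)$.

For one such edge, write $d=d(u)$, $\iota=\iota(u)$ and $\delta=\delta(p)$. Assign to it the set $F$ of entities with $d+1$ boundaries such that the $\iota$-th boundary is $p$, all earlier boundaries are below $\delta$, and all later boundaries are above $n-\delta$.

Every other boundary $p'$ of such an entity has $\delta(p')<\delta$, so the entity uses no edge listed after $u(p)$. Thus Lemma 4.2 applies with $F_0=\emptyset$. Moreover,
$$1+|F|=1+\binom{\delta}{\iota-1}\binom{\delta}{d+1-\iota}\ge\Big(\frac{\delta}{2k}\Big)^{d}.$$
For $\delta\ge2k$ this follows from $\binom\delta t\ge(\delta/2k)^t$ for $0\le t\le2k$. For $\delta<2k$ the right side is below 1.

By Stirling's formula, $\sum_{p=1}^{n-1}\log\delta(p)=n\log n-O(n)$. Summing over the families gives $\log\mathcal P_{\mathrm{Ct}}(n)\ge\alpha_kn\log n-O(n)$.

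*Small weights.* Let $n$ be large and put $L=\lfloor n/\log n\rfloor$. Reserve $\alpha_k$ disjoint blocks of $L$ consecutive positions at the two ends of $\{1,\dots,n-1\}$. Each family $u$ owns $d(u)$ blocks, of which $\iota(u)-1$ are at the left end and the rest are at the right end. Call the remaining $n-1-\alpha_kL$ positions *central*.

For a central $p$, a *probe* for $u(p)$ is an entity whose boundaries are $p$ and one position from each block of $u$. A given block supplies a boundary of the same rank in all these probes, so each of its positions corresponds to a single edge. Number the blocks of $u$ by $g=0,\dots,d(u)-1$, and assign weights as follows:

- The edge at offset $t\in\{0,\dots,L-1\}$ in block $g$ has weight $-tL^g$.
- Each central edge $u(p)$ has an arbitrary weight $m_{u,p}\in\{0,\dots,L^{d(u)}\}$.
- All other edges have weight 0.

The probes for $u(p)$ have scores $m_{u,p}-z$ for $z=0,\dots,L^{d(u)}-1$, each occurring once. Exactly $m_{u,p}$ of these are positive. Different choices of the numbers $m_{u,p}$ therefore give different sets $\{e:s(e)>0\}$.

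To remove zero scores, double all weights and subtract 1 from every edge leaving $\mathbf T$. This replaces each integer score $s$ by $2s-1$ and preserves the set of positive entities. We obtain at least
$$L^{\alpha_k(n-1-\alpha_kL)}=2^{(\alpha_k-o(1))n\log n}$$
predictable combinations, using integer weights of size $O(n^{2k-1})$.

The last claim follows because a labeling model of size $O(n)$ has $\log\mathcal M_M(n)=O(n)$. ∎

For $k=3$, the same graph thus supports $2^{34n\log n+O(n)}$ unambiguous predictions where Sh has about $2^{10.3n}$ encodings. We next compare with the quadratic-size models.

**Theorem 4.4.** *(a) Let the number of components be unrestricted, and put $\gamma_h=(5\cdot2^{h-2}+1)/2$. Both $\log\mathcal M_{\mathrm{Wi}_h}(n)$ and $\log\mathcal P_{\mathrm{Wi}_h}(n)$ equal $\gamma_hn^2+O(n\log n)$, and*
$$\mathcal A_r(\mathrm{Gr},\mathrm{Wi}_h)=\gamma_h\ge3.$$
*(b) For fixed $k\ge2$, both $\log\mathcal M_{\mathrm{Span}}(n)$ and $\log\mathcal P_{\mathrm{Span}}(n)$ are $\Theta(n^2\log n)$. Hence $\mathcal A_r(M,\mathrm{Span})=\infty$ for every labeling model $M$ of size $O(n^2)$.*

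**Proof.** (a) *Upper bound.* As many paths leave each inner node as enter it. By induction on the word position, the counts on edges that append 0 are determined by the other counts. At word $p$ the other edges are:

- one edge from $\mathbf T$, whose count takes at most $2^{n-p+1}$ values;
- $2^{h-2}$ edges to $\mathbf X$, with at most $2^p$ values each;
- at most $2^{h-1}$ edges that append 1, with at most $2^n$ values each.

Therefore
$$\log\mathcal M_{\mathrm{Wi}_h}(n)\le(1+2^{h-2})\frac{n(n+1)}2+2^{h-1}n^2=\gamma_hn^2+O(n).$$

*Lower bound.* Let $F_0$ consist of the entities that contain words 1 and $n$. Call a function *$h$-local* if it is a sum of terms that each depend on at most $h$ consecutive variables.

On $F_0$, every $h$-local function of $x_2,\dots,x_{n-1}$ is a score function. Indeed, the edge entering word $p$ determines $x_{p-h+1},\dots,x_p$, so it can carry all terms whose last variable is $x_p$. A constant can be placed on the first edge. Lemma S.1 in the supplementary material now gives
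$$\log R(F_0)\ge2^{h-1}n^2-O(n\log n).$$

We apply Lemma 4.2 with two further groups of edges, in this order:

1. For $2\le p\le n-1$, take the edge from $\mathbf T$ to word $p$. Assign to it the $2^{n-p-1}$ entities with first word $p$ and last word $n$.
2. For $h\le p\le n-1$, take each of the $2^{h-2}$ edges from word $p$ to $\mathbf X$. Assign to it the $2^{p-h}$ entities with first word 1 that use it.

No edge in this list is used by an entity from an earlier set. The two groups add $n^2/2-O(n)$ and $2^{h-2}n^2/2-O(n)$ to the logarithm. Hence $\log\mathcal P_{\mathrm{Wi}_h}(n)\ge\gamma_hn^2-O(n\log n)$.

*The grid.* Clearly $\mathcal M_{\mathrm{Gr}}(n)\le2^{n^2}$. Consider any grid in which all pairs $(p,p+1)$ are marked as successive and $(1,n)$ is marked as a first–last pair. Take the entity $\{p,\dots,q\}$ for each marked first–last pair $(p,q)$. Take the entity $\{1,\dots,p\}\cup\{q,\dots,n\}$ for each marked successive pair $(p,q)$. This combination encodes to exactly the given grid. So $\mathcal M_{\mathrm{Gr}}(n)\ge2^{n^2-n}$, and the relative ambiguity is $\gamma_h$.

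(b) There are $O(n^2)$ edges, each with count at most $N=O(n^{2k})$, which gives the upper bound. For the lower bound, take the $\Omega(n^2)$ edges $(3,p)\to(4,q)$ with $n/2<p<q\le n$. Assign to each the $\Omega(n^2)$ entities with boundaries $p_1,p_2,p,q$, where $p_1<p_2\le n/2$. Each of these entities uses only one of the listed edges, so Lemma 4.2 gives $\log\mathcal P_{\mathrm{Span}}(n)=\Omega(n^2\log n)$. A labeling model of size $O(n^2)$ has $\log\mathcal M_M(n)=O(n^2)$. ∎

Since $\gamma_h\to\infty$, when the components are unrestricted, every quadratic-size labeling model is more ambiguous than some Window model of linear size.

Finally, we show that these orders of growth are optimal. An *additive model with $D$ parameters* scores each entity by a fixed affine function of $D$ real numbers and outputs the entities with positive scores. It need not come from a graph or have an efficient decoder.

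**Theorem 4.5.** *(a) An additive model with $D$ parameters has $\log\mathcal P(n)=O(D\log N)$. An edge-count encoding on any graph with $D$ edges has $\log\mathcal M(n)=O(D\log N)$. The models* Ct, $\mathrm{Wi}_h$ *and* Span *attain these bounds up to constant factors.*

*(b) For fixed $k$ and $\tau>0$, an additive model with at most $\tau n$ parameters has*
$$\log\mathcal P(n)\le(2k-1)\,\tau\,n\log n+O(n).$$
*With its horizontal weights fixed to zero,* Ct *has $\tau=3k-1$ and attains more than $5/6$ of the leading term. If $b_1,\dots,b_{k-1}$ also have weight zero, it has $\tau=2k$ and attains the leading term exactly.*

**Proof.** Distinct predictable combinations correspond to distinct regions of the arrangement of at most $N$ hyperplanes $s(e)=0$ in $\mathbb R^D$. Such an arrangement has at most $\sum_{i=0}^D\binom Ni$ regions (Buck, 1943; see Baldi and Vershynin, 2019, Lemma 2.2). This sum is at most $(N+1)^D$, and it is at most $(3N/D)^D$ when $1\le D\le N$. A vector of $D$ edge counts also takes at most $(N+1)^D$ values.

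For fixed $k$ we have $\log N=2k\log n+O(1)$, and with unrestricted components we have $N=2^n-1$. This proves the upper bounds. Theorems 4.3 and 4.4 then complete part (a).

For part (b), the small-weight construction in Theorem 4.3 gives weight zero to horizontal edges, and
$$6\alpha_k-5(2k-1)(3k-1)=k+1>0.$$
Now run that construction only for the $2k$ families $a_1,\dots,a_{2k-1},b_k$. Their probes use no other family, and each of them has degree $2k-1$. The leading term is therefore $2k(2k-1)\,n\log n$. ∎

## 5 Results and Discussions

Table 1 collects the growth rates.

| Model | Components | Size | Leading term of $\log\mathcal M(n)$ |
|---|---|---|---|
| Linear-chain | at most 3 | $O(n)$ | $\approx2.40\,n$ |
| Shared | at most 3 | $O(n)$ | $\approx10.30\,n$ |
| **Count** | at most 3 | $O(n)$ | $34\,n\log n$ |
| W²NER grid | at most 3, or any | $O(n^2)$ | $n^2$ |
| **Span** | at most 3 | $O(n^2)$ | $\Theta(n^2\log n)$ |
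| **Window**, $h=2$ | any | $O(n)$ | $3\,n^2$ |

**Table 1:** Numbers of canonical encodings. Larger values mean less ambiguity. The Shared entry is due to Muis and Lu (2016).

The gain comes from using the magnitudes of the scores. A labeling model extracts a bounded number of bits from each site, whereas Count extracts $\Theta(\log n)$ bits per weight. Some precision is necessary for this, since $D$ weights of $b$ bits give at most $2^{bD}$ outputs. The $O(\log n)$ bits in Theorem 4.3 are thus optimal, and the Window model needs $\Omega(n)$ bits per weight to reach its full count.

Count is still ambiguous. The combinations $\{\{1,2,3\},\{2\}\}$ and $\{\{1,2\},\{2,3\}\}$ have the same edge counts, so neither is predictable. However, every combination that Sh encodes unambiguously is predictable in Count. Such a combination must consist of all paths of its subgraph. To predict it, give weight 1 to the subgraph's edges leaving $\mathbf T$, weight 0 to its other edges, and weight $-2$ to all remaining edges.

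Relative ambiguity is an asymptotic measure that treats all combinations alike, including ones that never occur in text. We have run no experiments and make no claim about accuracy on a corpus.

## 6 Conclusions and Future Work

We determined the exact relative ambiguity of the linear-chain model over the Shared hypergraph model. We then showed that counting edge uses makes the gap infinite on the same graph, improves on grid models, and attains the optimal order of growth for additive scoring. It remains to find the linear term in Theorem 4.3 and to test how much of the additional capacity a trained system can use.

## References

Martin Anthony. 2026. Logarithmic asymptotics for polynomial threshold functions. arXiv:2610.34378.

Pierre Baldi and Roman Vershynin. 2019. Polynomial threshold functions, hyperplane arrangements, and random tensors. *SIAM Journal on Mathematics of Data Science*. arXiv:1803.10868.

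R. C. Buck. 1943. Partition of space. *American Mathematical Monthly*, 50.

Yingjia Cai. 2026. How many tags does flat NER need? Minimum alphabets, capacity, and redundancy. arXiv:2612.34150.

J. Lawrence Carter and Mark Wegman. 1979. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18.

C. K. Chow. 1961. On the characterization of threshold functions. In *Symposium on Switching Circuit Theory and Logical Design*.

Caio Corro. 2024. A fast and sound tagging method for discontinuous named-entity recognition. In *EMNLP*.

Xiang Dai, Sarvnaz Karimi, Ben Hachey, and Cécile Paris. 2020. An effective transition-based model for discontinuous NER. In *ACL*.

Andreas Grivas, Antonio Vergari, and Adam Lopez. 2024. Taming the sigmoid bottleneck: Provably argmaxable sparse multi-label classification. In *AAAI*.

Gábor Hetyei. 2019. Alternation acyclic tournaments. *European Journal of Combinatorics*, 81.

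Kalina Jasinska and Nikos Karampatziakis. 2016. Log-time and log-space extreme classification. arXiv:1611.01964.

Alexander Lazar and Michelle Wachs. 2022. The homogenized Linial arrangement and Genocchi numbers. *Combinatorial Theory*, 2.

Jingye Li et al. 2022. Unified named entity recognition as word-word relation classification. In *AAAI*.

Wei Lu and Dan Roth. 2015. Joint mention extraction and classification with mention hypergraphs. In *EMNLP*.

Ryan McDonald, Koby Crammer, and Fernando Pereira. 2005. Flexible text segmentation with structured multilabel classification. In *HLT-EMNLP*.

Aldrian Obaja Muis and Wei Lu. 2016. Learning to recognize discontiguous entities. In *EMNLP*. With supplementary material, arXiv:1810.08579.

Aldrian Obaja Muis and Wei Lu. 2017. Labeling gaps between words: Recognizing overlapping mentions with mention separators. In *EMNLP*.

Saburo Muroga. 1965. Lower bounds of the number of threshold functions and a maximum weight. *IEEE Transactions on Electronic Computers*, 14.

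Robert Schapire and Yoram Singer. 1999. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37.

Buzhou Tang et al. 2013. Recognizing and encoding disorder concepts in clinical text using machine learning and vector space model. In *ShARe/CLEF Evaluation Lab*.

Bailin Wang and Wei Lu. 2018. Neural segmental hypergraphs for overlapping mention recognition. In *EMNLP*.

Bailin Wang and Wei Lu. 2019. Combining spans into entities: A neural two-stage approach for recognizing discontiguous entities. In *EMNLP-IJCNLP*.

Yucheng Wang et al. 2021. Discontinuous named entity recognition as maximal clique discovery. In *ACL-IJCNLP*.

Hang Yan et al. 2021. A unified generative framework for various NER subtasks. In *ACL-IJCNLP*.

Yu. A. Zuev. 1989. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Mathematics Doklady*, 39.

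## Supplementary Material

### Calculating $\mathcal M_{\mathrm{Li}}(n)$

Call a tag sequence *admissible* if it obeys three rules:

- Every **I** directly follows **B**, **I** or a head tag.
- Every **ID** directly follows **BD**, **ID** or a head tag.
- Every **IH** directly follows a head tag.

Let $V(m)$ be the number of admissible sequences of length $m$. We claim that for $k\ge2$ and $n\ge3$,
$$V(n-3)\le\mathcal M_{\mathrm{Li}}(n)\le V(n).$$

If word $p$ has tag **I** or **ID**, then $p-1$ lies in the same entity. If it has tag **IH**, then $p-1$ lies in at least two entities. So every canonical encoding is admissible, which proves the upper bound.

For the lower bound, take an admissible sequence of length $m=n-3$. We show that appending **O BH BH** makes it canonical. Put $y=m+2$ and $z=m+3$, and form a combination from the following entities:

1. $\{y\}$, $\{z\}$ and $\{y,z\}$.
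2. $\{p,y\}$ and $\{p,z\}$, for each head $p\le m$.
3. $\{p-1,p,y\}$ and $\{p-1,p,z\}$, for each $p$ tagged **IH**.
4. Each maximal interval consisting of a **B** followed by zero or more **I** tags, or of a head followed by one or more **I** tags.
5. $J\cup\{z\}$, for each maximal interval $J$ consisting of a **BD** followed by zero or more **ID** tags, or of a head followed by one or more **ID** tags.

All these entities have at most two components, and words tagged **O** lie in none of them. By admissibility, each word tagged **B**, **I**, **BD** or **ID** lies in exactly one entity. That entity comes from item 4 or 5 and gives the word its required tag.

Each head $p\le m$ has $\mathrm{cov}(p)\ge2$ by item 2. If its tag is **IH**, then $\mathrm{link}(p)=2$ by item 3. If its tag is **BH**, then $\mathrm{link}(p)=0$, because the intervals in items 4 and 5 contain a head only as their first word. Finally, $y$ and $z$ are heads with $\mathrm{link}(y)=0$ and $\mathrm{link}(z)=1$, so both receive **BH**. This proves the claim.

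To compute $V$, group the tags into three classes: $\{\mathbf O\}$, $\{\mathbf B,\mathbf I,\mathbf{BD},\mathbf{ID}\}$ and $\{\mathbf{BH},\mathbf{IH}\}$. The number of allowed next tags in each class depends only on the current class, and the start of the sentence behaves like **O**. Hence
$$V(m)=\begin{pmatrix}1&0&0\end{pmatrix}\begin{pmatrix}1&2&1\\1&3&1\\1&4&2\end{pmatrix}^{m}\begin{pmatrix}1\\1\\1\end{pmatrix}.$$
The matrix is positive and has characteristic polynomial $x^3-6x^2+4x-1$. By the Perron–Frobenius theorem, $V(m)=\Theta(\rho^m)$, and so $\mathcal M_{\mathrm{Li}}(n)=\Theta(\rho^n)$.

### Calculating $\mathcal M_{\mathrm{Sh}}(n)$

An edge set of $G_k$ is a union of $\mathbf T$–$\mathbf X$ paths exactly when each inner node has a chosen incoming edge if and only if it has a chosen outgoing edge.

As in Muis and Lu (2016), we use sets of levels as states. The *step* from word $p$ to word $p+1$ consists of the edges $a_i(p)$, the edges $b_j(p)$, and the horizontal edges between the two words. For sets of levels $S,S'$, let $\mathbf Q_k(S,S')$ count the subsets of a step whose tails at word $p$ occupy exactly $S$ and whose targets at word $p+1$ occupy exactly $S'$. This is the transition matrix, and $\lambda_k$ is its spectral radius. Placing the empty state at positions $0$ and $n+1$ gives
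$$\mathcal M_{\mathrm{Sh}}(n)=\mathbf Q_k^{\,n+1}(\emptyset,\emptyset).$$

Every state $S$ is reachable from $\emptyset$ in $2k-1$ steps: for each $i\in S$, use edges of the families $a_1,\dots,a_i$ in the last $i$ steps. Every state reaches $\emptyset$ in two steps, by leaving odd levels through $\mathbf X$ and advancing from even levels. Since also $\mathbf Q_k(\emptyset,\emptyset)=1$, the matrix is primitive. Therefore $\mathcal M_{\mathrm{Sh}}(n)=\Theta(\lambda_k^n)$.

The spectral radius of a nonnegative matrix is at most its largest row sum. Here $k-1$ levels have seven nonempty choices of outgoing edges, the other $k$ levels have three, and $a_1(p)$ may be present or absent. Thus
$$\lambda_k\le2\cdot7^{k-1}3^k=6\cdot21^{k-1}.$$

The spectral radius is also at least every diagonal entry. Let $t_k$ be the diagonal entry for the state containing all levels. Let $y_i\in\{0,1\}$ indicate whether $a_i(p)$ is chosen, with $y_{2k}=0$. Given these indicators, it remains to choose the horizontal edge at each level and the edge to $\mathbf X$ at each odd level. The number of valid choices at level $i$ is the $(y_i,y_{i+1})$ entry of
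$$\mathbf W_{\rm odd}=\begin{pmatrix}2&2\\3&4\end{pmatrix}\qquad\text{or}\qquad\mathbf W_{\rm even}=\begin{pmatrix}1&1\\1&2\end{pmatrix},$$
according to the parity of $i$. Summing over the indicators gives
$$t_k=\begin{pmatrix}5&6\end{pmatrix}\mathbf K^{k-1}\begin{pmatrix}1\\0\end{pmatrix},\qquad\mathbf K=\mathbf W_{\rm even}\mathbf W_{\rm odd}=\begin{pmatrix}5&6\\8&10\end{pmatrix}.$$
Entrywise, $(5,6)\,\mathbf K=(73,90)\ge14.6\,(5,6)$. Hence $\lambda_k\ge t_k\ge5\cdot14.6^{k-1}$. For $k=3$ we get $\lambda_3\ge t_3=73\cdot5+90\cdot8=1085$.

### Sign Patterns of Local Functions

The published estimates cited in Section 2 allow all monomials up to a given degree, while Theorem 4.4 allows only local ones. We give a direct proof for this case. It uses the pairwise independence of linear forms modulo a prime, as in universal hashing (Carter and Wegman, 1979).

**Lemma S.1.** *For fixed $h$, the nowhere-zero $h$-local functions of $m$ binary variables have at least $2^{2^{h-1}m^2-O(m\log m)}$ distinct sign patterns.*

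**Proof.** Let $m$ be large, and let the variables take values $\pm1$. Put $\ell=h+1+\lceil\log m\rceil$ and $m'=m-\ell-1$. Write $x$ for the first $m'$ variables.

Let $\psi(x)\in\{\pm1\}^D$ list the products $\prod_{i\in I}x_i$ over all sets $I\subseteq\{1,\dots,m'\}$ that fit within $h$ consecutive positions, including $I=\emptyset$. Then
$$2^{h-1}(m'-h+1)\le D\le2^hm\le2^{\ell-1}.$$
Distinct products are orthogonal, so $\sum_x\psi(x)\psi(x)^\top=2^{m'}\mathbf I$.

By Bertrand's postulate, there is an odd prime $q$ with $2^{m'}/(4D^2)\le q\le2^{m'}/(2D^2)$. Put $\mu=2^{m'}/q$, so that $\mu\ge2D^2$. Choose $\mathbf v$ uniformly from $\{0,\dots,q-1\}^D$, and define
$$Z_{\mathbf v}=\{x:\ q\mid\mathbf v\cdot\psi(x)\},\qquad\mathbf H_{\mathbf v}=\sum_{x\in Z_{\mathbf v}}\psi(x)\psi(x)^\top.$$

For $x\ne x'$, the vectors $\psi(x)$ and $\psi(x')$ agree at $I=\emptyset$ and have opposite signs at some singleton. They are therefore linearly independent modulo $q$. It follows that the events $x\in Z_{\mathbf v}$ are pairwise independent, each with probability $1/q$.

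Thus $\mathbf H_{\mathbf v}$ has mean $\mu\mathbf I$, and each of its entries has variance at most $\mu$. In the Frobenius norm,
$$\mathbb E\,\|\mathbf H_{\mathbf v}-\mu\mathbf I\|_F^2\le D^2\mu\le\mu^2/2.$$
By Markov's inequality, at least half of all $\mathbf v$ satisfy $\|\mathbf H_{\mathbf v}-\mu\mathbf I\|_F<\mu$. Call these vectors *good*. For a good $\mathbf v$ the matrix $\mathbf H_{\mathbf v}$ is invertible, so $\{\psi(x):x\in Z_{\mathbf v}\}$ spans $\mathbb R^D$.

Use the next $\ell$ variables to represent an integer $z\in[-2^{\ell-1},2^{\ell-1})$ in binary, so that $z$ is an affine function of them. Call the last variable $t$, and set
$$f_{\mathbf v}(x,z,t)=\mathbf v\cdot\psi(x)-qz+t/2.$$
This function is $h$-local and nowhere zero. Its sign changes with $t$ exactly when $\mathbf v\cdot\psi(x)=qz$. Since $|\mathbf v\cdot\psi(x)|<qD$, every $x\in Z_{\mathbf v}$ has such a $z$ in the available range.

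The sign pattern of $f_{\mathbf v}$ therefore determines $Z_{\mathbf v}$ and the values of $\mathbf v\cdot\psi(x)$ on it. For a good $\mathbf v$, these values determine $\mathbf v$. Hence there are at least $q^D/2$ sign patterns. The lemma follows because $\log q=m-O(\log m)$ and $D\ge2^{h-1}m-O(\log m)$. ∎
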